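# A Short Analysis of the Divide-and-Conquer Hungarian Algorithm for Euclidean Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Gattani, Raghvendra and Shirzadian (NeurIPS 2023) proved that a minimum-cost Euclidean matching between two sets of $n$ i.i.d. samples from one unknown $d$-dimensional distribution can be computed exactly in $\tilde O(n^{2-\frac1{2d}}\Phi(n)\log\Delta)$ expected time. Here $\Delta$ is the spread of the samples and $\Phi(n)$ is the time per operation of a dynamic weighted nearest neighbor structure. We give a short, elementary proof of their theorem. The new step is an exchange argument that counts the points matched to the boundary of a quadtree cell without estimating the cost of an optimal matching. The only probabilistic inputs are one variance bound and the volume of a strip. The proof gives the exponent $2-\frac1{d+2}$. An optional refinement lowers it to $2-\frac1d$ for fixed $d\ge2$, which is $\tilde O(n^{3/2}\log\Delta)$ time in the plane.

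## 1 Introduction

Let $A$ and $B$ be two sets of $n$ points in $\mathbb R^d$. The 1-Wasserstein distance between their empirical distributions equals

$$\frac1n\,\min_M\sum_{(a,b)\in M}\|a-b\|,$$

where $M$ ranges over the perfect matchings between $A$ and $B$. The *Euclidean bipartite matching problem* asks for a matching that attains this minimum. We study the problem when $A$ and $B$ are samples from the same distribution. As usual for real coordinates, time is measured on a real RAM.

**Related Work.** The Hungarian method [4, 8] solves the problem with $n$ shortest path searches. In geometric settings a search takes $\tilde O(n\Phi(n))$ time [1, 5, 12], where $\Phi(n)$ bounds the query and update time of a dynamic additively weighted nearest neighbor structure. In the plane, $\Phi(n)$ is polylogarithmic [7]. Sharathkumar [11] obtained a sub-quadratic algorithm for planar points with bounded integer coordinates.

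Gattani, Raghvendra and Shirzadian [6] broke the quadratic bound for random points with real coordinates. They run the Hungarian method bottom-up in a randomly shifted quadtree, and let a point of $B$ stay unmatched at a cost equal to its distance to the boundary of its cell. (Boundary relaxations also appear in the probabilistic theory of matchings [2].) We call such a point *parked*. The running time depends on the number of parked points, which they bound through the optimal cost in a cell. They control the imbalance of the cell by a Chernoff bound, delete random points to balance it, and invoke a theorem on the expected cost of matching two samples. They then count separately the parked points close to the boundary and those far from it.

Raghvendra, Shirzadian and Sowle [9] gave a second analysis, in which $A$ may be a random half of an arbitrary point set. It yields $\tilde O(n^{7/4}\Phi(n)\log\Delta)$ time in the plane for every power of the distance, and it extends to higher dimensions. Building on [10], it constructs in each cell a matching of high cardinality and proves that its total cost is low. Both [6] and [9] develop a dedicated primal-dual framework, with vertex slacks and two kinds of augmenting paths.

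**Our Results.** The *spread* of a point set is its largest pairwise distance divided by its smallest. We read $\log\Delta$ as at least $1$, and $\tilde O$ hides factors polynomial in $\log n$ and $d$. We reprove the main theorem of [6].

**Theorem 1.1** ([6]). *Let $A$ and $B$ each consist of $n$ i.i.d. samples from a distribution $\mu$ on $[0,1]^d$, and let $\Delta$ be the spread of $A\cup B$. A randomized algorithm that does not know $\mu$ computes an exact Euclidean bipartite matching of $A$ and $B$ in $\tilde O(n^{2-\frac1{2d}}\Phi(n)\log\Delta)$ expected time.*

We work in the model of [9] and prove the following.

**Theorem 1.2.** *Let $U\subset\mathbb R^d$ be any set of $2n$ points with spread $\Delta$. Let $A$ be a uniformly random $n$-element subset of $U$, and let $B=U\setminus A$. The algorithm of Section 3 always returns a minimum-cost perfect matching of $A$ and $B$, and its expected running time is $\tilde O(n^{2-\frac1{d+2}}\Phi(n)\log\Delta)$.*

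To deduce Theorem 1.1, condition on $U=A\cup B$. This fixes $\Delta$, and by exchangeability $A$ is a uniformly random half of $U$. For $d\ge2$ we have $d+2\le 2d$, so Theorem 1.2 gives the required bound. For $d=1$, matching the points in sorted order is optimal and takes $O(n\log n)$ time. Coinciding samples make $\Delta$ infinite; Appendix B.3 shows that the bound also holds if $\Delta$ ignores zero distances.

The whole proof of Theorem 1.2 is in Sections 2 and 3 and Appendix A. Appendix B extends it to $p$th power costs and improves the exponent.

**Our Approach.** The algorithm is that of [6]. We describe it with the standard device of one dummy partner for each point of $B$. Every cell then poses an ordinary assignment problem, so the textbook Hungarian step applies unchanged.

As in [9, 10], we compare the optimum with a partial matching. We can afford the crudest one, which pairs points arbitrarily inside the boxes of a single grid. Let $h$ be the diameter of a box. From a parked point, follow this matching and the optimal one alternately. Suppose the path visits $m$ points of $B$ and ends at a point of $A$ that the optimum does not use. Optimality then forces the *entire path* to stay within distance $2mh$ of the boundary. If a point at distance $\rho$ from the boundary is given weight $\min\{1,2h/\rho\}$, every such path has weight at least $1$. The paths are disjoint, and the random shift makes the total weight small.

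This weighting is the new idea, and it is what makes one grid sufficient. A close/far threshold applied to the cost of the same matching gives only about $n^{5/6}$ parked points in the plane, whereas Theorem 1.1 needs $n^{3/4}$.

## 2 Preliminaries

This section states the three lemmas we need. They are proved in Appendix A. Assume $n\ge2$. Using the bounding box of $U$, translate and scale so that $U\subseteq[0,1]^d$ and $U$ has diameter at least $1$. Any two points are then at least $1/\Delta$ apart. For a cube $\square$, write $A_\square=A\cap\square$, $B_\square=B\cap\square$ and $n_\square=|U\cap\square|$.

**Randomly Shifted Quadtree.** Choose $\xi$ uniformly from $(0,1]^d$, independently of $A$. The root cell is $\xi+[-1,1)^d$, which contains $U$. A cell with more than one point is cut into $2^d$ equal half-open cubes, and the non-empty ones are its children. A cell that is cut has diameter at least $1/\Delta$, so the tree has $O(\log(2d\Delta))$ levels.

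For $\ell\in\{1,\frac12,\frac14,\dots\}$, the cells of side $\ell$ are cubes of the grid with vertex set $\xi+\ell\mathbb Z^d$. Let $\rho_\ell(b)$ be the distance from a point $b$ to the boundary of its cube in this grid. Almost surely $\rho_\ell(b)>0$ for all $\ell$ and all $b\in U$, and we assume this when bounding the running time.

**Lemma 2.1.** *For any fixed point $b$ and any $t\ge0$,*
$$\mathbb E_\xi\left[\min\left\{1,\frac{2t}{\rho_\ell(b)}\right\}\right]\le\frac1n+\frac{4dt}{\ell}\ln n .$$

**The Assignment Problem of a Cell.** The *rows* of a cell $\square$ are the points of $B_\square$. Every point $a\in A_\square$ is a *column*, available to each row $b$ at cost $c(b,a)=\|a-b\|$. If $\square$ has side $\ell\le1$, each row $b$ also has a *dummy* column, available only to $b$, at cost $\rho_\ell(b)$. The root has no dummies, so its problem is the original one.

An *assignment* $M$ maps some of the rows to distinct available columns. It is *complete* if it assigns every row. Given a *price* $y(x)\ge0$ for each column $x$, the pair $(M,y)$ is *feasible* if

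* **(F1)** every unused column has price $0$, and
* **(F2)** for every assigned row $b$, the column $M(b)$ minimizes $c(b,x)+y(x)$ over the columns $x$ available to $b$.

The next lemma is the classical Hungarian method.

**Lemma 2.2.** *Let $(M,y)$ be feasible for a cell $\square$.*

*(i) If $M$ is complete, it has minimum cost among the complete assignments.*

*(ii) Otherwise, in $\tilde O(n_\square\Phi(n))$ time one can compute a feasible pair with one more assigned row. We call this a Hungarian step.*

**Parked Points.** A row is *parked* if it is assigned to its dummy. The following lemma is the core of the proof.

**Lemma 2.3.** *Let $N$ be any matching between $A$ and $B$, not necessarily perfect. For $b\in B$, let $t(b)$ be the length of the edge of $N$ at $b$, or $\infty$ if there is none. In a minimum-cost complete assignment of a cell $\square$ of side $\ell\le1$, the number of parked rows is at most*
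$$\sum_{b\in B_\square}w(b),\qquad\text{where}\quad w(b)=\min\left\{1,\frac{2t(b)}{\rho_\ell(b)}\right\}.$$

## 3 Algorithm

The algorithm builds the quadtree and computes a complete feasible pair for each cell $\square$ as follows. It returns the assignment of the root.

**Base case.** If $\square$ is a leaf, start with the empty assignment and zero prices. If its point belongs to $B$, perform one Hungarian step.

**Divide step.** Otherwise, solve the children of $\square$ recursively.

**Conquer step.** Keep the children's pairs between $B$ and $A$, and keep their prices on $A$. Discard their dummies, so that their parked rows become unassigned. Give the dummies of $\square$ price $0$. Perform Hungarian steps until the assignment is complete.

### 3.1 Proof of Correctness

By Lemma 2.2 and induction, it suffices to check that the conquer step starts from a feasible pair. An unused column is either a new dummy or a point of $A$ that was unused in its child, so (F1) holds.

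For (F2), suppose $b$ is assigned to $a\in A$ in a child $\square'$ of side $\ell$. The dummy of $b$ in $\square'$ was unused and so had price $0$. By (F2) in $\square'$,
$$\|a-b\|+y(a)\le\rho_\ell(b).$$
The columns newly available to $b$ are the points of $A_\square$ outside $\square'$ and its new dummy, if any. Each costs at least $\rho_\ell(b)$ and has a non-negative price. Hence $a$ is still a minimizer.

### 3.2 Proof of Efficiency

Building the tree and merging the children's solutions take $O(dn)$ time per level. The leaves take $\tilde O(n\Phi(n))$ time in total. It remains to bound the Hungarian steps at the other cells.

Fix $\ell\le1$, and let $\square$ range over the non-leaf cells of side $2\ell$. The number $R_\square$ of Hungarian steps at $\square$ equals the number of rows parked in its children. Together these steps take $\tilde O(W_\ell\,\Phi(n))$ time, where $W_\ell=\sum_\square n_\square R_\square$. We show that
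$$\mathbb E[W_\ell]=O\big(d^{3/2}\,n^{2-\frac1{d+2}}\log n\big).\tag{1}$$
Summing (1) over the levels proves Theorem 1.2.

Put $k=\lfloor n^{1/(d+2)}\rfloor-1$. If $k=0$, then $n^{1/(d+2)}<2$, and (1) follows from $W_\ell\le2n^2$. Otherwise $k\ge n^{1/(d+2)}/3$.

Take a fixed grid, independent of $\xi$, of half-open *boxes* of side $2\ell/k$. Let $N$ match as many pairs as possible inside each box. This matching is used only in the analysis. Its edges have length at most $h=2\sqrt d\,\ell/k$. In a box $Q$ it leaves $|D_Q|$ points unmatched, where $D_Q=|A\cap Q|-|B\cap Q|$. Applying Lemma 2.3 to the children of each $\square$, and using $n_\square\le2n$, we get
$$W_\ell\ \le\ \sum_\square n_\square\sum_{Q:\,Q\cap\square\ne\emptyset}|D_Q|\ +\ 2n\sum_{b\in B}\min\left\{1,\frac{2h}{\rho_\ell(b)}\right\}.\tag{2}$$

For the first term, fix $\xi$ and average over $A$. The cells and the numbers $n_\square$ are then fixed. Let $\sigma(u)=1$ for $u\in A$ and $\sigma(u)=-1$ for $u\in B$. The signs sum to zero, so by symmetry $\mathbb E[\sigma(u)\sigma(v)]=-1/(2n-1)<0$ for $u\ne v$. Hence $\mathbb E[D_Q^2]\le|U\cap Q|$. By the Cauchy–Schwarz inequality, any $K$ fixed disjoint boxes satisfy
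$$\sum_Q\mathbb E|D_Q|\le\sum_Q\sqrt{|U\cap Q|}\le\sqrt{2nK}.\tag{3}$$
Each $\square$ meets at most $K=(k+1)^d$ boxes, and $\sum_\square n_\square\le2n$.

For the second term, fix $A$, average over $\xi$, and apply Lemma 2.1 with $t=h$. Altogether,
$$\mathbb E[W_\ell]\le2n\sqrt{2n(k+1)^d}+2n\left(1+\frac{8d^{3/2}\,n\ln n}{k}\right).$$
Since $(k+1)^d\le n^{d/(d+2)}$ and $k\ge n^{1/(d+2)}/3$, this gives (1). ∎

## 4 Conclusion

The running time of the divide-and-conquer Hungarian algorithm can be bounded without estimating the optimal matching cost. It is enough that an alternating path from a parked point needs many short edges to get far from the boundary. Appendix B.2 uses the same observation to give the tighter analysis asked for in [6]. Our argument does not settle two other questions raised there:

* Can the dependence on the spread be removed?
* Is there a sub-quadratic exact algorithm for arbitrary planar point sets?

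## A Proofs of the Lemmas

### A.1 The Random Shift (Lemma 2.1)

Since $1/\ell$ is an integer, the position of $b$ within its grid cube is uniform. The cube has $2d$ facets, so $\Pr[\rho_\ell(b)\le r]\le2dr/\ell$. The expectation in the lemma is therefore
$$\int_0^1\Pr\left[\rho_\ell(b)<\frac{2t}{s}\right]\mathrm ds\ \le\ \frac1n+\int_{1/n}^1\frac{4dt}{s\ell}\,\mathrm ds\ =\ \frac1n+\frac{4dt}\ell\ln n.\qquad∎$$

### A.2 The Hungarian Step (Lemma 2.2)

This argument is classical [1, 4, 8, 12], and we include it for completeness.

(i) Let $M'$ be any complete assignment, and let $Y$ be the sum of all prices. By (F2), $c(b,M(b))+y(M(b))\le c(b,M'(b))+y(M'(b))$ for every row $b$. Sum over the rows. The prices on the left add up to $Y$ by (F1), and those on the right add up to at most $Y$. So $M$ costs no more than $M'$.

(ii) Let $z(b)=\min_x\big(c(b,x)+y(x)\big)$. Form a graph with an arc $b\to x$ of length $c(b,x)+y(x)-z(b)\ge0$ for each column $x$ available to $b$. Add an arc $M(b)\to b$ of length $0$ for each assigned row. Let $\kappa_v$ be the distance to a vertex $v$ from a chosen unassigned row $b_0$.

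Run Dijkstra's algorithm from $b_0$ until it settles an unused column, say at distance $\kappa$ along a path $P$. Such a column is reachable: take the dummy of $b_0$ or, at the root, an unused point of $A$. Put $\delta(v)=\max\{0,\kappa-\kappa_v\}$, which is zero at unsettled vertices and at unused columns. The triangle inequality for shortest paths gives, for every arc $b\to x$,
$$c(b,x)+y(x)+\delta(x)\ \ge\ z(b)+\delta(b).$$
Equality holds on $P$. It also holds when $x=M(b)$, because that arc has length $0$ and $\kappa_b=\kappa_{M(b)}$. Now assign each row of $P$ to the column that follows it, and replace $y$ by $y+\delta$. The result is a feasible pair that also assigns $b_0$.

For the running time we use the standard reduction of Eppstein [5]: for two dynamic sets of at most $n$ weighted points, the bichromatic pair minimizing distance plus the two weights can be maintained in $O(\Phi(n)\log^2n)$ amortized time per update. Dijkstra's algorithm repeatedly needs the settled row $b$ and unsettled column $x$ that minimize $(\kappa_b-z(b))+c(b,x)+y(x)$. For $x\in A_\square$ this is exactly such a pair. The arcs to dummies, at most one per row, are kept in a heap. There are $O(n_\square)$ updates in all. ∎

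### A.3 The Number of Parked Points (Lemma 2.3)

Let $M$ be the minimum-cost complete assignment, and write $\rho=\rho_\ell$. From each parked row $b_1$, walk as follows.

* At a row $b_j$, stop if $w(b_j)=1$. Otherwise $t(b_j)<\rho(b_j)$, so $b_j$ has a partner $a_j$ in $N$, and $a_j$ lies in $\square$. Move to $a_j$.
* At $a_j$, stop if $M$ does not use $a_j$. Otherwise move to the row $b_{j+1}$ with $M(b_{j+1})=a_j$.

The map $b_j\mapsto b_{j+1}$ is injective and never leads to a parked row. Hence the walks are finite, simple and pairwise disjoint. It suffices to show that the rows of each walk have total weight at least $1$.

This is clear if the walk stops at a row. Suppose it stops at an unused column $a_m$, and let $L=\sum_{j=1}^m t(b_j)$. Reassigning every $b_j$ to $a_j$ gives another complete assignment, so the optimality of $M$ implies
$$\rho(b_1)+\sum_{j=1}^{m-1}\|a_j-b_{j+1}\|\ \le\ L.\tag{4}$$
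Consider the polygonal curve that starts at the boundary point of $\square$ nearest to $b_1$ and visits $b_1,a_1,\dots,b_m,a_m$. Its length is $L$ plus the left side of (4), so it is at most $2L$. Therefore $0<\rho(b_j)\le2L$ for every $j$, and
$$\sum_{j=1}^m w(b_j)=\sum_{j=1}^m\frac{2t(b_j)}{\rho(b_j)}\ \ge\ \sum_{j=1}^m\frac{t(b_j)}{L}=1.\qquad∎$$

## B Results in More General Settings

### B.1 Powers of the Distance

For $p\ge1$, use the costs $\|a-b\|^p$ and $\rho_\ell(b)^p$, and let $\Phi$ refer to weighted nearest neighbors under these costs. Lemma 2.2 and Section 3.1 carry over with these costs substituted.

Section 3.2 uses Lemma 2.3 only with each finite $t(b)$ replaced by a common upper bound $h$ on the edge lengths of $N$. In that form the lemma holds for every $p$. Indeed, now $L=mh$, and optimality gives
$$\rho(b_1)^p+\sum_{j=1}^{m-1}\|a_j-b_{j+1}\|^p\le mh^p.$$
The left side has $m$ terms, so convexity of $x\mapsto x^p$ yields (4). The curve again has length at most $2L$, and the proof ends as before.

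**Theorem B.1.** *Theorem 1.2 holds for the costs $\|a-b\|^p$, for every $p\ge1$.*

For $d=2$ this recovers [9, Theorem 1.5]. It also implies the general bound of [6, Theorem B.2]. The exponent there is $2-\frac p{(p+1)d}$ for $p<d/2$ and $2-\frac1{2(p+1)}$ for $p\ge d/2$, and in both cases it is at least $2-\frac1{d+2}$.

### B.2 A Sharper Bound for Euclidean Costs

Replacing the single grid by the classical dyadic matching (see, e.g., [3]) gives a bound that, to our knowledge, is new.

**Theorem B.2.** *For fixed $d\ge2$, in the setting of Theorem 1.2, the same algorithm runs in $\tilde O(n^{2-\frac1d}\Phi(n)\log\Delta)$ expected time.*

*Proof.* Fix $\ell$ as in Section 3.2, and let $J=\lceil(\log_2n)/d\rceil$. Take nested grids $G_0,\dots,G_J$, independent of $\xi$, where the boxes of $G_j$ have side $2^{1-j}\ell$. Build $N$ in stages $j=J,\dots,0$. Stage $j$ matches as many of the remaining points as possible inside each box of $G_j$. Its edges have length $O(2^{-j}\ell)$, and it leaves $|D_Q|$ points unmatched in each $Q\in G_j$.

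Fix a box $C\in G_0$, and let $X_j$ be the sum of $|D_Q|$ over the boxes $Q\in G_j$ inside $C$. By (3), $\mathbb E[X_j]\le\sqrt{2n\,2^{jd}}$. Since $d\ge2$, it follows that $2^{-j}\,\mathbb E[X_j]=O(n^{1-1/d})$ for $0\le j\le J$.

Inside $C$, stage $J$ creates at most $n$ edges, stage $j<J$ creates at most $X_{j+1}$ edges, and $X_0$ points are never matched. Since $N$ does not depend on $\xi$, we may apply Lemma 2.1 to each matched point and then average over $A$:
$$\mathbb E\sum_{b\in B\cap C}w(b)\le\mathbb E[X_0]+1+O(\log n)\Big(n2^{-J}+\sum_{j=1}^J2^{-j}\,\mathbb E[X_j]\Big)=O(n^{1-1/d}\log^2n).$$

Let $m_C$ be the number of points of $U$ in $C$ and its $3^d-1$ neighboring boxes. A cell $\square$ of side $2\ell$ that meets $C$ has $n_\square\le m_C$. Lemma 2.3 therefore gives
$$W_\ell\le\sum_{C\in G_0}m_C\sum_{b\in B\cap C}w(b).$$
The numbers $m_C$ depend only on $U$, and they sum to $2\cdot3^dn$. Hence $\mathbb E[W_\ell]=O(n^{2-1/d}\log^2n)$. Summing over the levels completes the proof. ∎

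### B.3 Repeated Points

Suppose points may coincide, and define $\Delta$ using the smallest non-zero distance. Treat copies of a point as distinct elements of $U$. If all points coincide, every perfect matching is optimal.

Otherwise, make a cell a leaf as soon as all its points coincide. In such a leaf, of side $\ell$, match as many pairs as possible and park the remaining rows. If some row $b$ is parked, give every point of $A$ in the leaf the price $\rho_\ell(b)$. Set all other prices to $0$. This is a complete feasible pair, computed in linear time, and the rest of the algorithm and its analysis are unchanged.
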